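# A SHORT PROOF OF TAMURA'S REDUCTION THEOREM FOR PERFECT BIDIRECTED GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract** Tamura proved that the generalized stable set problem for an arbitrary bidirected graph reduces in polynomial time to the maximum weighted stable set problem, in such a way that perfect bidirected graphs yield perfect graphs. The problem is therefore polynomially solvable for perfect bidirected graphs, which are simple and transitive by definition. We give a short proof of this theorem. The reduction splits every vertex into two adjacent vertices, one for each sign, and needs no preprocessing. Perfectness follows from a single inequality obtained by merging two cliques. The only result used without proof is the algorithm of Grötschel, Lovász and Schrijver, which solves the resulting instance.

## 1 Introduction

A *bidirected graph* $G=(V,E)$, a notion due to Edmonds and Johnson [3], is a graph in which each end of each edge carries a plus or a minus sign. Selfloops are allowed, and so are parallel edges with different signs. An edge with ends $i$ and $j$ stands for an inequality determined by its signs at $i$ and $j$:

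$$
\begin{array}{ll}
x_i+x_j\le 1 & \text{for the signs } (+,+),\\
x_i+x_j\ge 1 & \text{for the signs } (-,-),\\
x_i\le x_j & \text{for the signs } (+,-).
\end{array}
$$

A vector $x\in\{0,1\}^V$ obeying the inequalities of all edges is a *0–1 solution* of $G$. Given $w\in\mathbf Z^V$, the *generalized stable set problem* is

$$
\text{maximize } \sum_{v\in V}w_vx_v \quad\text{over the 0–1 solutions } x \text{ of } G. \tag{1.1}
$$

When all signs are plus, this is the maximum weighted stable set problem, which Grötschel, Lovász and Schrijver [7] solved in polynomial time for perfect graphs. Tamura [15, Theorem 4.2] extended their result to perfect bidirected graphs by reducing (1.1) to the undirected problem while preserving perfectness. Our aim is a simpler proof of his whole theorem.

The reduction in [15] first makes $G$ transitive, simple and free of $(-,-)$-edges. It then complements variables and deletes edges, one vertex at a time. Each deletion is shown to preserve perfectness, either by following its effect on the strong bicliques or by invoking the characterization of perfect bidirected graphs by Ikebe and Tamura [9]. Sewell [13] independently found a reduction preserving perfectness. His reduction also takes the transitive closure, and it fixes, complements and identifies variables. Fujie and Tamura [5] later obtained the polynomial solvability from a semidefinite relaxation.

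We need none of these steps. We pass directly to the graph of conflicts among the $2|V|$ literals $x_v$ and $1-x_v$. This reduction is correct for every bidirected graph as it stands, so only perfectness requires an argument. That argument is Lemma 3.2, which applies transitivity once, followed by a routine coloring step. The price is a doubled number of vertices. For simple transitive graphs, Corollary 4.2 removes it.

The ingredients have earlier sources. Representing a variable by two adjacent vertices is a textbook device [6]. The closest results to our Theorem 3.3 are those of Guenin [8] and of Boros and Čepek [1], who characterize perfect $0,\pm1$ matrices by an associated $0,1$ matrix and an associated graph, respectively. Theorem 3.3 is a bidirected counterpart of one direction of these results, and we do not claim it as a new characterization. The idea of giving each literal its own variable and combining two rows with opposite signs belongs to the disjoint completion method of Guenin [8] and of Nobili and Sassano [12]. In our setting no completion has to be built or analyzed, because cliques are already closed under this combination. Lemma 3.2 can also be read as a fractional form of the easy half of the characterization of very well-covered graphs by Staples [14] and Favaron [4]. The coloring step is standard in the polyhedral theory of perfect graphs; see [2, 11]. Our contribution is to assemble these ideas into a direct and complete proof.

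Section 2 fixes the definitions. Section 3 describes the splitting and proves that it preserves perfectness. Section 4 assigns the weights and concludes with the main theorem and an example.

## 2 Preliminaries

We use the definitions of [15], which go back to Johnson and Padberg [10], and express them in terms of literals. Put $n=|V|$. Each vertex $v$ has two *literals* $v^+$ and $v^-$, and $L$ denotes the set of all $2n$ literals. For $x\in\mathbf R^V$, define $\tilde x\in\mathbf R^L$ by

$$
\tilde x(v^+)=x_v,\qquad \tilde x(v^-)=1-x_v .
$$

For $y\in\mathbf R^L$ and $K\subseteq L$, write $y(K)=\sum_{a\in K}y(a)$. An edge with sign $s$ at $i$ and sign $t$ at $j$ is said to *join* the literals $i^s$ and $j^t$. Whatever the signs, the inequality of an edge joining $a$ and $b$ reads

$$
\tilde x(a)+\tilde x(b)\le 1. \tag{2.1}
$$

The graph $G$ is *simple* if it has neither selfloops nor parallel edges. It is *transitive* if, whenever one edge joins $a$ and $v^+$ and another joins $v^-$ and $b$, some edge joins $a$ and $b$. It is *closed* if it has both properties.

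Let $G$ be closed. A *biclique* is a pair $(C^+,C^-)$ of disjoint subsets of $V$ such that any two distinct literals of

$$
K=\{v^+\mid v\in C^+\}\cup\{v^-\mid v\in C^-\}
$$

are joined by an edge. Its *biclique inequality* is $\tilde x(K)\le1$. The biclique is *strong* if there is no vertex $u\notin C^+\cup C^-$ such that each literal of $K$ is joined to $u^+$ or to $u^-$. Let $Q(G)\subseteq\mathbf R^V$ be the solution set of the strong biclique inequalities, and let $P_I(G)$ be the convex hull of the 0–1 solutions. A bidirected graph $G$ is *perfect* if it is closed and $Q(G)=P_I(G)$.

Strongness will play no role below. We use only the evident fact that a vector satisfying all biclique inequalities lies in $Q(G)$.

An undirected graph $H$ is *perfect* if, for every vertex subset $U$, the chromatic number of the induced subgraph $H[U]$ equals its maximum clique size. Cliques need not be maximal; in particular, a single vertex is a clique.

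**Theorem 2.1** ([7]). *For perfect undirected graphs with nonnegative integral vertex weights, a maximum weighted stable set can be found in time polynomial in the encoding length of the input.*

## 3 A vertex splitting for bidirected graphs

Let $G$ be any bidirected graph. Form an undirected graph on $L$ in which two distinct literals are adjacent if an edge of $G$ joins them or if they are the two literals of one vertex. Then delete every literal that a selfloop of $G$ joins to itself. We call the result the *literal graph* $H$ of $G$. For $x\in\{0,1\}^V$, let $S(x)=\{a\in L\mid \tilde x(a)=1\}$.

**Proposition 3.1.** *For any bidirected graph $G$, the stable sets of $H$ have size at most $n$. Those of size $n$ are exactly the sets $S(x)$ with $x$ a 0–1 solution of $G$.*

**Proof.** A stable set contains at most one literal of each vertex. So its size is at most $n$, and if it is $n$, the set equals $S(x)$ for some $x\in\{0,1\}^V$. A 0–1 vector $x$ violates (2.1) exactly when $a,b\in S(x)$, where $a=b$ is allowed. Hence $x$ is a solution if and only if $S(x)$ contains no deleted literal and no two adjacent literals. ∎

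Now let $G$ be closed. Then no literal is deleted, and for each $v\in V$,

$$
\text{every neighbor } a \text{ of } v^+ \text{ in } H \text{ is adjacent to, and so distinct from, every neighbor } b \text{ of } v^-. \tag{3.1}
$$

This is trivial if $a=v^-$ or $b=v^+$. Otherwise transitivity gives an edge of $G$ joining $a$ and $b$, and $a\ne b$ because $G$ has no selfloop.

Call $y\in\mathbf R^L$ *saturated* if $y(K)\le1$ for every clique $K$ of $H$, and every literal lies in some clique $K$ with $y(K)=1$.

**Lemma 3.2.** *If $G$ is closed and $y$ is saturated, then $y=\tilde x$ for some $x\in Q(G)$.*

**Proof.** For $v\in V$, take cliques $A\ni v^+$ and $B\ni v^-$ with $y(A)=y(B)=1$. By (3.1), the sets $A\setminus\{v^+\}$ and $B\setminus\{v^-\}$ are disjoint and their union is a clique. Therefore

$$
\bigl(1-y(v^+)\bigr)+\bigl(1-y(v^-)\bigr)\le 1,
$$

that is, $y(v^+)+y(v^-)\ge1$. Equality holds because $\{v^+,v^-\}$ is a clique. Thus $y=\tilde x$, where $x_v=y(v^+)$. The literals of any biclique form a clique of $H$, so $x\in Q(G)$. ∎

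**Theorem 3.3.** *The literal graph $H$ of a perfect bidirected graph $G$ is perfect.*

**Proof.** Let $U\subseteq L$ be nonempty, and let $k$ be the maximum clique size of $H[U]$. It suffices to find a stable set $S$ of $H$ meeting every $k$-clique of $H[U]$. Indeed, by induction on $|U|$ we can then color $H[U\setminus S]$ with $k-1$ colors, and give one more color to $U\cap S$.

Start with the vector $y$ equal to $1/k$ on $U$ and to $0$ elsewhere. It satisfies $y(K)\le 1$ for all cliques $K$ of $H$. Raise each coordinate in turn as far as these inequalities permit. An inequality that holds with equality continues to do so. Hence the final $y$ is saturated, and $y(K)=1$ for every $k$-clique $K$ of $H[U]$.

By Lemma 3.2, $y=\tilde x$ with $x\in Q(G)=P_I(G)$. Write $x=\sum_j\lambda_jx^j$ as a convex combination of 0–1 solutions with all $\lambda_j>0$. The map $x\mapsto\tilde x$ is affine, so every $k$-clique $K$ of $H[U]$ satisfies

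$$
1=y(K)=\sum_j\lambda_j\,|K\cap S(x^j)| .
$$

Each $S(x^j)$ is stable by Proposition 3.1, so $|K\cap S(x^j)|\le1$, and equality must hold for every $j$. Thus $S=S(x^1)$ is as required. ∎

## 4 A reduction to the literal graph

It remains to choose weights that favor the stable sets of size $n$.

**Theorem 4.1** (Tamura [15]). *For any bidirected graph $G$ with $n$ vertices and any $w\in\mathbf Z^V$, problem (1.1) reduces to one maximum weighted stable set problem on an undirected graph, using $O(n^2)$ elementary and arithmetic operations. If $G$ is perfect, then so is the undirected graph. Consequently, for perfect bidirected graphs, (1.1) can be solved in time polynomial in its encoding length.*

**Proof.** Let $H$ be the literal graph of $G$, and put $M=1+\sum_{v\in V}|w_v|$. Give the literals present in $H$ the positive weights

$$
c(v^+)=M+w_v,\qquad c(v^-)=M .
$$

Building $H$ and $c$ takes $O(n^2)$ operations, and the weights have polynomial encoding length. A stable set $S$ has weight

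$$
c(S)=M|S|+\sum_{v:\,v^+\in S}w_v .
$$

As $S$ varies, the last sum stays in an interval of length $M-1$. So a maximum weighted stable set $S^*$ also has maximum size.

We apply Proposition 3.1. If $|S^*|<n$, then $G$ has no 0–1 solution. Otherwise $S^*=S(x^*)$ for a 0–1 solution $x^*$, which is read off directly. It is optimal because $c(S(x))=Mn+\sum_v w_vx_v$ for every 0–1 solution $x$.

If $G$ is perfect, then $H$ is perfect by Theorem 3.3, and Theorem 2.1 finds $S^*$ in polynomial time. ∎

The reduction in [15] ends with at most $n$ vertices and does not enlarge the weights. Although the theorem does not require this, for closed graphs it can be recovered by taking an induced subgraph of $H$. Let $p_v=v^+$ if $w_v\ge0$, and $p_v=v^-$ otherwise. Let $H_w$ be the subgraph of $H$ induced by the literals $p_v$, with weight $|w_v|$ on $p_v$.

**Corollary 4.2.** *Let $G$ be closed, and let $T$ be a maximum weighted stable set of $H_w$. Then every inclusionwise maximal stable set $S$ of $H$ containing $T$ equals $S(x)$ for an optimal solution $x$ of (1.1). If $G$ is perfect, then so is $H_w$.*

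**Proof.** Each literal lies in $S$ or has a neighbor in $S$, so the incidence vector of $S$ is saturated. By Lemma 3.2, $|S|=n$, and hence $S=S(x)$ for a 0–1 solution $x$. Every 0–1 solution $z$ satisfies

$$
\sum_{v\in V}w_vz_v=\sum_{v:\,p_v\in S(z)}|w_v|+\sum_{v:\,w_v<0}w_v .
$$

The first sum on the right is the weight of a stable set of $H_w$, so it is at most the weight of $T$. It attains this bound for $z=x$, since $T\subseteq S(x)$. Thus $x$ is optimal. The last assertion follows from Theorem 3.3. ∎

We close with an illustration of Theorem 4.1. Two facilities, numbered 1 and 2, have profits 3 and 4. They compete for one site, numbered 3, which costs 2. The constraints are $x_1+x_2\le1$, $x_1\le x_3$ and $x_2\le x_3$, with $w=(3,4,-2)$ and $M=10$. The literal graph is the triangle $\{1^+,2^+,3^-\}$ with pendant vertices $1^-$, $2^-$ and $3^+$. Its stable sets of size 3 are the following.

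| stable set | weight | 0–1 solution | objective value |
|---|---|---|---|
| $\{1^-,2^-,3^-\}$ | 30 | $(0,0,0)$ | $0$ |
| $\{1^-,2^-,3^+\}$ | 28 | $(0,0,1)$ | $-2$ |
| $\{1^+,2^-,3^+\}$ | 31 | $(1,0,1)$ | $1$ |
| $\{1^-,2^+,3^+\}$ | 32 | $(0,1,1)$ | $2$ |

The heaviest one tells us to buy the site and build the second facility.
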